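# The Expected Smoothed Running Time of the Perceptron Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum and Dunagan proved that the perceptron algorithm solves a randomly perturbed linear program in polynomial time with high probability. We ask what its *expected* running time is on the instances it solves. The expectation can be infinite, even if violated constraints are chosen with perfect foresight. A small change repairs this. If the algorithm always takes the most violated constraint, and doubles and resets its weight vector on a fixed schedule, then the expectation is polynomial. The dependence on the failure probability $\delta$ improves from $\delta^{-2}$ to $\delta^{-2/3}$, up to logarithms. This is also better than the $\delta^{-1}$ given by the guarantees for accelerated perceptrons.

## 1 Introduction

Spielman and Teng [2] defined the smoothed complexity of an algorithm as its expected running time on a random perturbation of a worst-case input. For a linear program with $m$ constraints in $d$ dimensions, under Gaussian noise of variance $\sigma^2$, Blum and Dunagan [1] bounded the number of perceptron iterations by $\tilde O(d^3m^2/\sigma^2\delta^2)$, except with probability $\delta$. They point out that this gives no bound on the expectation.

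Is that a weakness of the analysis or of the algorithm? If it is the algorithm, how much must be changed to get a polynomial expectation? We answer both questions in the model of [1], where the objective $\max c^T\xi$ is replaced by a target value $c_0$. Throughout, $m\ge d\ge2$ and $\sigma^2\le 1/2d$.

The perceptron algorithm may use any violated constraint at each step. Our first result says that no way of making these choices is good enough.

**Theorem 1.1 (No Selection Rule Suffices).** *Let $L$ be any linear program with all right-hand sides equal to $1$ and $c\neq0$, and let $c_0>0$. There is an $\alpha=\alpha(L,c_0,\sigma)>0$ such that for every $t\ge1$, with probability at least*
$$\alpha\, t^{-(d+1)/2d},$$
*the perturbed program is bounded and has a strictly feasible point of value above $c_0$, but every run of the perceptron algorithm takes more than $t$ iterations.*

Since $(d+1)/2d<1$, the expected running time is infinite under every rule. Moreover, the exponent $2$ of $1/\delta$ in [1] cannot be replaced by a smaller absolute constant.

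Our main result concerns the *doubling perceptron* of section 3. It makes ordinary perceptron updates, and at times fixed in advance it doubles its weight vector or resets it to zero. It needs no knowledge of $\sigma$, stores one vector and a few counters, and spends $O(md)$ time per iteration.

**Theorem 1.2 (Doubling Perceptron Smoothed Complexity).** *Let $L$ and $c_0$ be arbitrary. Let $T$ be the number of iterations of the doubling perceptron on the perturbed system, so that $T<\infty$ exactly when the system is solvable. Then*

*(i) $\mathbf E[T\cdot 1_{T<\infty}]=\tilde O(d^{11}m^3/\sigma^3)$;*

*(ii) with probability at least $1-\delta$, either the system is unsolvable or $T\le (m/\sigma)^{O(1)}\,\delta^{-2/3}\ln^3(2/\delta)$.*

The analysis in [1] goes through the wiggle room $\nu$ of the system, and was extended to other condition numbers and perturbations in [4, 5]. That route cannot give theorem 1.2. The proof of theorem 1.1 shows that $\Pr[0<\nu\le\epsilon]=\Omega(\epsilon)$. So even the $O(\sqrt{\log m}/\nu)$ guarantee of the accelerated perceptron [6] has infinite expectation. Methods that are polynomial in $\log(1/\nu)$, such as the ellipsoid algorithm and the rescaled perceptron [7], do have polynomial expectation, but they maintain a linear transformation of the space. Theorem 1.2 shows that multiplication by $2$ is enough.

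Doubling the weights is equivalent to halving the step size, which is an old idea. Geometrically decreasing steps give linear convergence on sharp convex functions [8, 9]. Wang, Min and Wu [10] enlarge the norm of a gradient descent iterate to maximize the margin at an exponential rate, with constants that depend on the data. Constants of this kind have been bounded with high probability for smoothed zero-sum games [11]. In our setting the sharpness argument (lemma 3.1) leads to a tail bound of about $1/t$, which is still not integrable. The main new step is lemma 3.2, in which the usual quadratic dependence on the inverse sharpness becomes linear.

Two limitations of [1] remain. The algorithm does not halt on unsolvable systems, and it reaches a target value rather than the exact optimum. We have not tried to optimize the polynomial in (i).

The idea of the proof is to count coincidences. View the constraints as points and let $\epsilon=t^{-1/2}$. The classical bound on the perceptron algorithm exceeds $t$ when the origin lies within $\epsilon$ of the convex hull of the points, which is one coincidence of probability about $\epsilon$. With doubling, the nearest point of the hull must in addition be close to the boundary of its facet. That is a second coincidence. Lemma 3.2 shows that a slow run needs a third, and this gives a tail of about $\epsilon^3=t^{-3/2}$.

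We define the model in section 2, and give the algorithm and two convergence criteria in section 3. Section 4 replaces the Gaussian by a more convenient distribution, and section 5 bounds the probability of each coincidence. Both theorems are proved in section 6 and discussed in section 7. One technical proof is deferred to the appendix.

## 2 The Perturbation Model

The program $L$ is
$$\max c^T\xi\quad\text{s.t.}\quad a_i^T\xi\le b_i\qquad(i=1,\dots,m),$$
where $a_i\in\mathbb R^d$, $|a_i|\le1$ and $b_i\in\{\pm1\}$. The perturbed program $\tilde L$ has rows $\tilde a_i=a_i+\sigma g_i$, with the $g_i$ independent standard Gaussians. Put $n=d+1$ and define unit vectors in $\mathbb R^n$ by
$$u_0=\frac{(c,-c_0)}{|(c,-c_0)|},\qquad u_i=\frac{(-\tilde a_i,b_i)}{|(-\tilde a_i,b_i)|}.$$
As in [1], the task is to find a *solution*, meaning a vector $w$ with
$$u_i^Tw>0\qquad(i=0,\dots,m).\tag{2.1}$$

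A solution $(\xi,\xi_0)$ with $\xi_0>0$ gives a feasible point $\xi/\xi_0$ of value above $c_0$. Conversely, a strictly feasible point $\xi'$ of value above $c_0$ gives the solution $(\xi',1)$. If such a point exists and $\tilde L$ is bounded, then every solution has $\xi_0>0$, since otherwise $\xi-\xi_0\xi'$ would be an improving ray.

For a solvable system, the *wiggle room* is $\nu=\max_{|w|=1}\min_iu_i^Tw$, and $w^*$ denotes the maximizer. The point $q=\nu w^*$ is the point of $P=\operatorname{conv}(u_0,\dots,u_m)$ nearest to the origin.

## 3 The Doubling Perceptron Algorithm

The perceptron algorithm starts from $w=0$ and repeatedly adds to $w$ some $u_i$ with $u_i^Tw\le0$. By the Block–Novikoff theorem [3], it reaches a solution after at most $1/\nu^2$ updates. Our variant is the following.

**Doubling Perceptron Algorithm.** For $\ell=1,2,\dots$, run the following *round*, halting as soon as $w$ is a solution.

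1. Set $N=2^\ell$ and $w=0$.
2. Repeat $3\ell+1$ times:
   - (a) Run an *epoch* of $N$ updates $w\leftarrow w+u_i$, each using the first $i$ that minimizes $u_i^Tw$.
   - (b) Set $w\leftarrow2w$.

The first epoch of a round is a run of the ordinary algorithm, so the round succeeds if $N\ge1/\nu^2$. We will give two criteria under which a much smaller $N$ is enough.

Let $S=\{i:u_i^Tw^*=\nu\}$ be the *basis*, and let $k=|S|$. In this section we assume that the system is solvable and *nondegenerate*. This means that
$$Q=\operatorname{conv}\{u_i-q:i\in S\}$$
is a simplex with $k$ vertices and has the origin in its relative interior. Since $Q$ lies in $H=(w^*)^\perp$, we have $k\le n$. If $k=1$ then $\nu=1$, so we assume $k\ge2$. We use four parameters:

- $r\le s$ are the two smallest distances from the origin to the affine hulls of the facets of $Q$;
- $h$ is the height of $Q$ over the facet at distance $r$;
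- $\gamma=\min_{j\notin S}(u_j^Tw^*-\nu)$ is the *gap*, with $\gamma=1$ if there is no such $j$.

Note that $r,s,\gamma\in(0,1]$. Put
$$\Theta=r\,s\,\min(\gamma,h).$$

For the analysis we let a round run to its end without halting. Write $w=yw^*+x$ with $x\in H$. Within a round, $y$ is nonnegative and nondecreasing, and it is at least $N\nu$ after the first epoch. There are $3\ell$ doublings before the last epoch. Hence, if $\nu\ge N^{-3/2}$,
$$\nu y\ge N^4\nu^2\ge N\quad\text{at the end of the last epoch.}\tag{3.1}$$
It remains to show that each epoch undoes the damage done by doubling $x$. The first criterion adapts the sharpness argument of [8, 9].

**Lemma 3.1 (Quadratic Criterion).** *Let $\rho=r$ if $k=n$, and $\rho=r\gamma/3$ otherwise. A round succeeds if $N\ge4/\rho^2$ and $\nu\ge N^{-3/2}$.*

*Proof.* Let $K=\{z:(u_i-q)^Tz\ge0\ \forall i\}$. This cone contains $q$. Let $\pi$ be the projection of $w$ onto $K$, and let $D=|w-\pi|$. If $D>0$, the unit vector $f=(\pi-w)/D$ lies in the cone generated by the $u_i-q$, and $f^Tw=-D$.

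We claim that $q+\rho f\in P$. If $k=n$, then $K\subseteq\mathbb Rw^*$. Since $y\ge 0$, this gives $f=-x/|x|$, so $rf\in Q$.

If $k<n$, write $f=\sum_i\theta_i(u_i-q)$ with $\theta_i\ge0$, and let $\theta=\sum_{j\notin S}\theta_j$. Taking the inner product with $w^*$ gives $\theta\le1/\gamma$. Since $|u_i-q|\le1$, the terms with $i\in S$ sum to a vector in the span of $Q$ of length at most $1+\theta$. Thus $f\in(\theta+(1+\theta)/r)(P-q)$. The coefficient is at most $3/(r\gamma)$, which proves the claim.

The chosen vector $u$ minimizes $u^Tw$ over $P$, so $(u-q)^Tw\le-\rho D$. This also holds when $D=0$. Since $\pi+q\in K$ and $(u-q)^T\pi\ge0$, the next value $D'$ satisfies
$$D'^2\le|w-\pi+u-q|^2\le D^2-2\rho D+1.$$
Hence $D'\le\max(2/\rho,\ D-\rho/2)$.

An epoch that starts with $D\le4/\rho$ therefore ends with $D\le2/\rho$, and doubling $w$ doubles $D$. By induction, every epoch ends with $D\le2/\rho$. At the end of the last one, (3.1) gives $u_i^Tw\ge\nu y-D\ge N-2/\rho>0$ for all $i$. ∎

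When $k=n$, this argument lets $x$ wander to distance $1/r$ and brings it back at speed $r$. But if only one facet of $Q$ is close to the origin, only one direction is slow. The next lemma shows that $x$ never goes far in that direction.

**Lemma 3.2 (Linear Criterion).** *If $k=n$, a round succeeds provided $N\ge51/\Theta$ and $\nu\ge N^{-3/2}$.*

*Proof.* Put $R=1/s$, $\tau=\min(\gamma,h)$ and $U=R/\tau$. Then $U\ge R\ge1$ and $Nr\ge51U$.

Let $\omega\in H$ be the outer unit normal of the facet at distance $r$. Write $x=-v\omega+e$ with $e\perp\omega$. Write the chosen vector as $u=(\nu+\gamma_u)w^*+p$ with $p\in H$, and let $p_\omega=p^T\omega$. The update gives $x'=x+p$ and $v'=v-p_\omega$.

A basis vector has $\gamma_u=0$ and $p_\omega\in\{r,r-h\}$. Any other vector has $\gamma_u\ge\gamma$. By the choice of $u$,
$$\gamma_uy+p^Tx\le z^Tx\qquad\text{for all }z\in Q.\tag{3.2}$$

The simplex $Q$ contains every $z\in H$ with $|z|\le s$ and $z^T\omega\le r$. Applying (3.2) to $z=-rx/|x|$ and $z=-se/|e|$ (with $0/0=0$) gives
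$$|x'|^2\le|x|^2-r|x|-s|e|+1.\tag{3.3}$$
Applying it to $z=r\omega$ gives
$$\gamma_uy+(r-p_\omega)v\le|e|,\quad\text{and hence}\quad v'^2\le v^2-2rv+2|e|+1.\tag{3.4}$$

We use the potential
$$\Phi(x)=\max\left(|x|^2,\ v_+^2+R^2\right),\qquad v_+=\max(v,0).$$
Call an update *costly* if $u$ is not a basis vector and $y<4R/\gamma$. Each costly update raises $y$ by at least $\gamma$, so a round contains at most $4R/\gamma^2+1\le5R/\tau^2$ of them. We claim that whenever $|x|\ge9U$,
$$\Phi(x')\le\Phi(x)-r|x|+9R\cdot1_{\text{costly}}.\tag{3.5}$$

First suppose $v\le0$. Then $-sx/|x|\in Q$, so $|x'|^2\le|x|^2-2s|x|+1\le|x|^2-r|x|$. Also $(v')_+^2+R^2\le1+R^2\le|x|^2-r|x|$. This gives (3.5).

Now suppose $v>0$, so that $\Phi(x)=v^2+\max(|e|^2,R^2)$. We have
$$|e|^2-s|e|+1\le\max(|e|^2,R^2).$$
This is clear for $|e|\ge R$, and follows from convexity on $[0,R]$. So (3.3) gives $|x'|^2\le\Phi(x)-r|x|$. To bound $v'^2+R^2$ we distinguish three cases. In the last two, $v\ge|x|-4R\ge5U$, and so $2v-r\ge v+4R\ge|x|$.

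- If $|e|\ge4R$, then $2|e|+1+R^2\le|e|^2-r|e|$. By (3.4), $v'^2+R^2\le|x|^2-r|x|$.
- If $|e|<4R$ and $p_\omega\ge r$, then $0\le v'\le v-r$, so $v'^2\le v^2-r|x|$.
- If $|e|<4R$ and $p_\omega<r$, then $u$ is not a basis vector. Indeed, for a basis vector (3.4) would give $hv<4R$, whereas $hv\ge5hU\ge5R$. So (3.4) gives $\gamma y<4R$, and the update is costly. It also gives $v'^2\le v^2-r|x|+9R$.

This proves (3.5).

Let $\psi=\sqrt\Phi$. Then $|x|\le\psi\le|x|+R$. An update changes $\psi$ by at most $1$, and doubling $w$ at most doubles $\psi$. If $\psi\ge10U$, then $|x|\ge0.9\psi\ge9U$, and (3.5) yields
$$\psi'\le\psi+\frac{\Phi(x')-\Phi(x)}{2\psi}\le\psi-\frac r3+\frac\tau2\cdot1_{\text{costly}}.$$
Over the whole round, the last term adds up to at most $3U$.

Consider an epoch that starts with $\psi\le28U$. If $\psi\ge10U$ before each of its updates, it ends with $\psi\le28U-Nr/3+3U\le14U$. Otherwise, $\psi\le11U$ just after the last update that begins below $10U$, and again the epoch ends with $\psi\le14U$.

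Initially $\psi=R$, so by induction every epoch ends with $\psi\le14U$. At the end of the last one, $u_i^Tw\ge\nu y-|x|\ge N-14U>0$ for all $i$. ∎

## 4 Transforming the Distribution

Call a distribution of $(u_0,\dots,u_m)$ *$\Lambda$-smooth* if the following hold. The $u_i$ are independent, with positive densities $f_i$ on the unit sphere. Each $\ln f_i$ is $\Lambda_i$-Lipschitz for the angular distance, where $\Lambda_i\ge n$ and $\sum_i\Lambda_i=\Lambda$. In particular $\Lambda\ge n^2\ge9$.

Passing from Gaussians to log-Lipschitz densities is an idea of Dadush and Huiberts [12]. We must also deal with the unperturbed vector $u_0$. Call an event *invariant* if it is unchanged when one orthogonal map is applied to all the $u_i$.

**Lemma 4.1 (Smoothing Every Constraint).** *For each $L$, $c_0$ and $\sigma$ there is a $\Lambda$-smooth distribution $\Pr'$, with $\Lambda=O(d^{3/2}m\sigma^{-1}\ln^{3/2}(m/\sigma))$, such that $\Pr[B]\le18\Pr'[B]$ for every invariant event $B$.*

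*Proof.* For $i\ge1$, the density of $u_i$ with respect to the uniform probability measure is
$$f_i=A_d\,(2\pi\sigma^2)^{-d/2}\exp(-|g_i|^2/2)\,(1+|\tilde a_i|^2)^{n/2}$$
on one open hemisphere, and zero elsewhere. Here $A_d=O(1)$ is the area of the sphere. The function $f_i$ is continuous.

We have $|\tilde a_i|\le1+\sigma|g_i|$ and $n\sigma=O(\sqrt d)$. So wherever $f_i\ge1/m$,
$$|g_i|^2/2\le\ln m+O(d\ln(1/\sigma))+O(\sqrt d\,|g_i|).$$
At such points $|g_i|^2=O(d\ln(m/\sigma))$ and $|\tilde a_i|^2=O(\ln(m/\sigma))$.

The gradient of $\ln f_i$ with respect to $\tilde a_i$ has length at most $|g_i|/\sigma+n$. When $u_i$ moves at unit speed, $\tilde a_i$ moves at speed at most $1+|\tilde a_i|^2$. Therefore $\ln\max(f_i,1/m)$ is $\Lambda_1$-Lipschitz for some $\Lambda_1=O(\sqrt d\,\sigma^{-1}\ln^{3/2}(m/\sigma))$, and we may take $\Lambda_1\ge n$.

Replace each $f_i$ by $\max(f_i,1/m)$, normalized. This lowers the probability of any event by a factor of at most $(1+1/m)^m<3$.

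Next replace $u_0$ by a random vector with density proportional to $\exp(-\Lambda_0\theta)$, where $\theta$ is its angle to $u_0$ and $\Lambda_0=2dm\Lambda_1$. The density of $\theta$ is proportional to $\sin^{d-1}\theta\,\exp(-\Lambda_0\theta)$. Since $\sin\theta/\theta$ is decreasing, comparison with the Gamma distribution gives $\mathbf E\theta\le d/\Lambda_0$. So $\theta\le1/(m\Lambda_1)$ with probability at least $1/2$.

In that case, the rotation by $\theta$ that carries the old $u_0$ to the new one changes the joint density of $u_1,\dots,u_m$ by a factor less than $3$. By invariance, the conditional probability of $B$ changes by at most the same factor. The total loss is at most $3\cdot2\cdot3$. ∎

## 5 Geometric Arguments

In this section the distribution is $\Lambda$-smooth. Almost surely, a solvable system is then nondegenerate. Indeed, $q$ lies in the relative interior of some simplex spanned by basis vectors. Those vectors determine the hyperplane $u^Tw^*=\nu$, and almost surely no other $u_j$ lies on it.

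We use the following Blaschke–Petkantschin formula [13, Theorem 3]. A similar change of variables was used in [14] to find the distribution of $\nu$ for uniform points.

**Theorem 5.1 (Edelsbrunner–Nikitenko).** *Let $2\le k\le n$. Write $k$ unit vectors of $\mathbb R^n$ as $u_i=\nu w^*+\sqrt{1-\nu^2}\,z_i$. Here $0<\nu<1$, the $z_i$ are unit vectors in a $(k-1)$-dimensional subspace $V$, and $w^*$ is a unit vector orthogonal to $V$. Then the uniform measure on $k$-tuples is proportional to*
$$\nu^{n-k}(1-\nu^2)^{\beta}\operatorname{vol}(z)^{n-k+1}\,d\nu\,dz\,dw^*\,dV,\qquad\beta=\tfrac12(n-1)(k-1)-1,$$
*where $\operatorname{vol}(z)$ is the volume of the simplex spanned by the $z_i$, and $dz$, $dw^*$, $dV$ are the invariant measures.*

Apply this to the vectors indexed by a set $S$. Up to a null set, $S$ is the basis exactly when $0\in\operatorname{conv}(z)$ and $u_j^Tw^*>\nu$ for all $j\notin S$. For fixed $w^*$, let $G_j(t)=\Pr[u_j^Tw^*>t]$. Given that $S$ is the basis, the density of $(\nu,z,w^*,V)$ is therefore proportional to
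$$\nu^{n-k}(1-\nu^2)^\beta\operatorname{vol}(z)^{n-k+1}\;1_{0\in\operatorname{conv}(z)}\prod_{i\in S}f_i(u_i)\prod_{j\notin S}G_j(\nu).\tag{5.1}$$

**Lemma 5.1 (Wiggle Room and Gap).** *Condition on $S$ being the basis.*

*(a) For $\epsilon\le1/\Lambda$, we have $\Pr[\nu\le\epsilon]=O((\Lambda\epsilon)^{n-k+1})$.*

*(b) Given also the basis vectors, with $\nu\le1/\Lambda$, we have $\Pr[\gamma\le t]\le4\Lambda t$ for all $t>0$.*

*Proof.* The density $\phi_j(t)$ of $u_j^Tw^*$ is proportional to $(1-t^2)^{(n-3)/2}$ times the average of $f_j$ at latitude $t$. So $\ln\phi_j$ is $2\Lambda_j$-Lipschitz on $[0,1/2]$. Integrating over $[t,t+1/(2\Lambda_j)]$ gives $G_j(t)\ge\phi_j(t)/(4\Lambda_j)$ for $0\le t\le1/3$. Thus $\ln G_j$ is $4\Lambda_j$-Lipschitz on $[0,1/3]$.

For (a), fix $z$, $w^*$ and $V$. As $\nu$ ranges over $[0,1/\Lambda]$, the product of the factors of (5.1) other than $\nu^{n-k}$ varies by at most an absolute constant factor. Comparing the integrals over $[0,\epsilon]$ and $[0,1/\Lambda]$ gives the bound.

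For (b) we may assume $t\le1/\Lambda$. Then
$$\Pr[\gamma>t]=\prod_{j\notin S}\frac{G_j(\nu+t)}{G_j(\nu)}\ge\exp(-4\Lambda t).\qquad∎$$

The next lemma says that the product $\Theta$ is hardly more likely to be small than a single one of its factors. It is proved in appendix A.

**Lemma 5.2 (Shape of the Basis).** *Let $k\in\{n-1,n\}$. Condition on $S$ being the basis and on $\nu$, $w^*$ and $V$, where $\nu\le1/\Lambda$. For $0<t\le1/2$,*

*(a) $\Pr[r\le t]=O(n^6\Lambda^2t)$;*

*(b) $\Pr[\Theta\le t]\le\Lambda^{O(1)}\,t\ln^3(1/t)$.*

## 6 Proofs of the Main Theorems

**Lemma 6.1 (Failure of a Round).** *Let $p_N$ be the probability, in the Gaussian model, that the system is solvable but the round with epoch length $N$ fails. With $\Lambda$ as in lemma 4.1,*
$$p_N=O(n^6\Lambda^3/N)\qquad\text{and}\qquad p_N\le\Lambda^{O(1)}N^{-3/2}\ln^3N.$$

*Proof.* The event is invariant, so by lemma 4.1 we may work with a $\Lambda$-smooth distribution. Both bounds are trivial for $N<4\Lambda^2$. Assume $N\ge4\Lambda^2$, and put $\epsilon=N^{-1/2}$.

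If the round fails, then $\nu<\epsilon$ by the Block–Novikoff theorem. By lemmas 3.1 and 3.2, one of the following four events must also occur. We bound each of them conditionally on the basis and then average, so no union bound over bases is needed.

1. $\nu<\epsilon^3$. By lemma 5.1(a) this has probability $O(\Lambda\epsilon^3)$.
2. $k\le n-2$. Together with $\nu<\epsilon$, this has probability $O(\Lambda^3\epsilon^3)$.
3. $k=n-1$ and $\Theta\le r\gamma<6\epsilon$. By lemmas 5.1(a) and 5.2(b), together with $\nu<\epsilon$ this has probability at most
$$O(\Lambda^2\epsilon^2)\cdot\min\left(1,\ \Lambda^{O(1)}\epsilon\ln^3N\right).$$
4. $k=n$, $r<2\epsilon$ and $\Theta<51\epsilon^2$. By lemmas 5.1(a) and 5.2, together with $\nu<\epsilon$ this has probability at most
$$O(\Lambda\epsilon)\cdot\min\left(O(n^6\Lambda^2\epsilon),\ \Lambda^{O(1)}\epsilon^2\ln^3N\right).$$

Taking the first entry of each minimum gives the first bound, and taking the second gives the second. ∎

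*Proof (of Theorem 1.2).* Round $\ell$ makes at most $(3\ell+1)2^\ell$ updates, and it runs only if round $\ell-1$ fails. With $p_1=1$,
$$\mathbf E[T\cdot1_{T<\infty}]\le\sum_{\ell\ge1}(3\ell+1)\,2^\ell\,p_{2^{\ell-1}}.$$
Use the first bound of lemma 6.1 for $\ell\le C\ln\Lambda$, where $C$ is a large constant. These terms sum to $O(n^6\Lambda^3\ln^2\Lambda)$. By the second bound, each later term is at most $\Lambda^{O(1)}\ell^42^{-\ell/2}$, so the later terms sum to $O(1)$. Substituting for $\Lambda$ gives (i).

For (ii), the second bound gives $p_N\le\delta$ for some power of two $N\le\Lambda^{O(1)}\delta^{-2/3}\ln^2(2/\delta)$. The rounds up to that one make $O(N\ln N)$ updates in total. ∎

For the lower bound, observe that the ordinary algorithm can only reach integer combinations of the $u_i$ with small coefficients. We show that a thin cone of solutions is likely to miss all the combinations it can reach.

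*Proof (of Theorem 1.1).* In this proof, constants may depend on $L$, $c_0$ and $\sigma$, but not on $t$. Fix a small constant $\eta>0$. Define $\nu$, $w^*$ and $z$ from $u_0,\dots,u_d$ as in theorem 5.1, and let $W$ be the invariant event that
$$\nu\le\eta,\qquad|z_i^Tz_j+1/d|\le\eta\ \ (0\le i<j\le d),\qquad\eta/2\le|u_j-w^*|\le\eta\ \ (j>d).$$
On $W$ the system is solvable with basis $\{0,\dots,d\}$. The simplex $Q$ is nearly regular and contains the ball of radius $1/(2d)$ about the origin of $H$. Hence
$$w=yw^*+x\ \text{ and }\ u_i^Tw\ge0\ \ \forall i\quad\Longrightarrow\quad|x|\le2d\nu y.\tag{6.1}$$

*Step 1: reduction to uniform points.* Let $w^\circ$ be the unit vector along $(c_0c/|c|,\,|c|)$. It is orthogonal to $u_0$ and has positive last coordinate. Complete $u_0$ to a regular simplex $u_0,u_1^\circ,\dots,u_d^\circ$ inscribed in the unit sphere of $(w^\circ)^\perp$, and set $u_j^\circ=w^\circ$ for $j>d$.

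The last coordinate vector is a combination of $w^\circ$ and $u_0$, with a negative coefficient on $u_0$. So every $u_i^\circ$ with $i\ge1$ has positive last coordinate. Since all $b_i=1$, the density of $(u_1,\dots,u_m)$ is bounded below near $(u_1^\circ,\dots,u_m^\circ)$.

Fix a small neighborhood of the tuple $(w^\circ,u_1^\circ,\dots,u_m^\circ)$. Suppose that $W$ holds and $(w^*,u_1,\dots,u_m)$ lies in this neighborhood. By (6.1), every nonzero $w$ with all $u_i^Tw\ge0$ has positive last coordinate. So $\tilde L$ has a strictly feasible point of value above $c_0$, and it has no improving ray.

For any configuration in $W$, the Gram matrix of $(w^*,u_0,\dots,u_m)$ is within $O(\eta)$ of that of $(w^\circ,u_0,u_1^\circ,\dots,u_m^\circ)$. If $\eta$ is small, the orthogonal maps that fix $u_0$ and carry the configuration into our neighborhood therefore have Haar measure bounded below. Averaging over the stabilizer of $u_0$ shows the following for every invariant $B\subseteq W$: the Gaussian probability that $B$ holds and the configuration lies in the neighborhood is at least a constant times the probability of $B$ for independent uniform $u_0,\dots,u_m$.

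We now use uniform points, and condition on $W$ and on $w^*$. By theorem 5.1, the variables $\nu$, $z$ and $(u_j)_{j>d}$ are independent. The density of $z$ is bounded above, and that of $\nu$ is bounded below on $(0,\eta]$.

*Step 2: a run makes at most one nonbasis update.* Distinct basis vectors have negative inner products, and $u_i^Tw\le1$ just after an update with $u_i$. So as long as at most one nonbasis update has been made, $u_i^Tw\le2$ for all $i\le d$. Since $y\ge0$, this implies $|x|\le4d$.

After the first nonbasis update we have $y\ge1-\eta$. Then $u_j^Tw\ge(1-\eta)^2-4d\eta>0$ for all $j>d$, so a second one is never allowed.

*Step 3: counting.* By step 2, a run of length at most $t$ ends at a point
$$w=\sum_{i\le d}k_iu_i+o,\qquad k_i\in\mathbb Z_{\ge0},\quad K=\sum_ik_i\le t,\quad o\in\{0,u_{d+1},\dots,u_m\}.$$
Let $\theta$ be a constant much smaller than $\eta$. Condition on $(u_j)_{j>d}$ and on any value $\nu\le\theta t^{-(d+1)/2d}$. If $w$ is a solution, then (6.1) and $y\le t\nu+1$ give
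$$|x|\le\zeta:=4d\theta\,t^{-1/d}.$$
This rules out $K=0$, because $0$ is not a solution and each $u_j$ with $j>d$ has $|x|\ge\eta/4$.

For $K\ge1$, it forces $|\sum_i(k_i/K)z_i|\le3\eta$. Since the simplex is nearly regular, every $k_i/K$ must then be at least $1/(2n)$. Fix such coefficients, and fix $o$.

For independent uniform $z_0,z_1$, restricted to $|z_0^Tz_1|\le3/4$, the vector $(k_0z_0+k_1z_1)/K$ has a uniformly bounded density in $H$. Indeed, it is rotation invariant, and its length is bounded away from zero and has bounded density. Integrating over $z_2,\dots,z_d$ gives $\Pr[|x|\le\zeta]=O((\zeta/K)^d)$.

There are at most $(K+1)^d$ coefficient vectors with sum $K$. So the conditional probability that some run of length at most $t$ succeeds is $O(t\zeta^d)=O(\theta^d)$. This is below $1/2$ if $\theta$ is small. Finally, the event $\nu\le\theta t^{-(d+1)/2d}$ has probability $\Omega(t^{-(d+1)/2d})$. ∎

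## 7 Discussion

The two theorems separate two kinds of freedom in the perceptron algorithm. Choosing the constraint, even with unlimited computation, does not make the expectation finite. Choosing the step size makes it polynomial, with the greedy rule and a schedule that ignores the input. That schedule is step decay with restarts, which is familiar from machine learning. It costs little in the worst case, since the first epochs alone guarantee $T=O(\nu^{-2}\ln(2/\nu))$.

The results also show that a small wiggle room does not by itself make a smoothed instance hard for greedy methods. The hard instances in theorem 1.1 have a nearly regular simplex $Q$. Their cone of solutions is thin but round, and the ordinary algorithm is slow because its steps are too coarse to land inside it.

We do not know whether the exponent $2/3$ in theorem 1.2 is the best possible for the doubling perceptron, or whether some other fixed schedule makes the variance finite. We also leave open whether an equally simple algorithm can certify unsolvability in polynomial expected time.

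## A Proof that the Basis Is Well Shaped

We prove lemma 5.2. The simplex $Q$ is $\operatorname{conv}(z)$ scaled by $\sqrt{1-\nu^2}>0.9$. If $k=2$, then $r=s>0.9$ and $h>1$, so both claims follow, using lemma 5.1(b). Assume $k\ge3$, and label $S$ as $\{1,\dots,k\}$.

Let $\lambda$ be the barycentric coordinates of the origin in $\operatorname{conv}(z)$. At the cost of a factor $k$, we may restrict to the event $A$ that $\lambda_k$ is the largest of them.

**Coordinates.** Identify $V$ with $\mathbb R^{k-1}$. Let $Z$ be the square matrix with columns $z_1,\dots,z_{k-1}$, and let $\mu_i=\lambda_i/(1-\lambda_k)$ for $i<k$. Then $\mu$ ranges over the standard simplex, and
$$z_k=-\frac{Z\mu}{|Z\mu|},\qquad|Z\mu|=\frac{\lambda_k}{1-\lambda_k}.$$
Since $|Z\mu|\le1$, we have $\lambda_i\ge\mu_i/2$. On $A$ we also have $|Z\mu|\ge1/k$.

The Jacobian of the radial projection $\mu\mapsto z_k$ is proportional to $|\det Z|\,|Z\mu|^{1-k}$. The volume $\operatorname{vol}(z)$ is proportional to $|\det Z|/\lambda_k$. By (5.1), the density of $(Z,\mu)$ is therefore proportional to $|\det Z|^{n-k+2}\,\Psi$, where
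$$\Psi=\left(1+\frac1{|Z\mu|}\right)^{n-k+1}|Z\mu|^{1-k}\prod_{i\in S}f_i(u_i).$$

**A joint tail bound.** For $l<k$, let $\kappa_l$ be the distance from $z_l$ to the span of the other columns of $Z$. Put $M=2n\Lambda$ and $[t]=\min(1,Mt)$. We claim that for distinct $i,j<k$ and any $l<k$,
$$\Pr[A,\ \mu_i\le t_1,\ \mu_j\le t_2,\ \kappa_l\le t_3]=O\left([t_1]\,[t_2]\,[t_3]^3\right).\tag{A.1}$$

Discard each condition whose threshold exceeds $1/M$. If $k=3$, then $\mu_i+\mu_j=1$, so we may assume that at most one of the first two conditions remains.

Let the remaining variables among $\mu_i,\mu_j,\kappa_l$ range over a box with sides $[0,1/M]$, and condition on everything else. Specifically, we fix the ratios among the other coordinates of $\mu$ and the other columns of $Z$. We vary $\kappa_l$ by moving $z_l$ along a great circle arc perpendicular to the span of those columns.

The Jacobian factors for these coordinates are $(1-\mu_i-\mu_j)^{k-4}$ and $(1-\kappa_l^2)^{(k-4)/2}$. If only one coordinate of $\mu$ varies, say $\mu_i$, the first becomes $(1-\mu_i)^{k-3}$. All of them are within constant factors of $1$ on the box.

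Across the box, $Z\mu$ moves by at most $6/M\le1/(2k)$. If the box contains no point of $A$, there is nothing to prove. Otherwise $|Z\mu|\ge1/(2k)$ throughout the box. Then $\ln|Z\mu|$ and every $u_i$ move by $O(k/M)$, so $\ln\Psi$ changes by $O(k^2/M+\Lambda k/M)=O(1)$.

Finally, $|\det Z|$ is proportional to $\kappa_l$. So on the box, the conditional density is within a constant factor of a multiple of $\kappa_l^{\,n-k+2}$. The exponent is at least $2$, and integrating gives (A.1).

**From coordinates to distances.** Let $\kappa=\min_l\kappa_l\le1$. The rows of $Z^{-1}$ have lengths $1/\kappa_l$, so the least singular value of $Z$ is at least $\kappa/\sqrt k$. Hence every unit vector $f\in V$ has $|z_l^Tf|\ge\kappa/k$ for some $l$. Since $Q$ contains the origin, all its widths, and so all its heights, are at least $\kappa/(2k)$.

The distance from the origin to the hyperplane of the facet opposite vertex $i$ is $\lambda_i$ times the corresponding height. On $A$, the two smallest coordinates $\lambda_i\le\lambda_j$ can be taken with $i,j<k$. Therefore
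$$r\ge\frac{\mu_i\kappa}{4k},\qquad s\ge\frac{\mu_j\kappa}{4k},\qquad\Theta\ge\frac{\mu_i\,\mu_j\,\kappa^3\,\gamma}{32k^3}.\tag{A.2}$$

**Proof of (a).** Split according to the dyadic interval $(2^{-b-1},2^{-b}]$ that contains $\kappa_l$. By (A.1),
$$\Pr[A,\ \mu_i\kappa_l\le4kt]\le\sum_{b\ge0}O\left(M\,2^bkt\,[2^{-b}]^3\right)=O(M^2kt).$$
Now use (A.2), and sum over $i$, $l$ and the index of the largest coordinate of $\lambda$. This gives $\Pr[r\le t]=O(k^4M^2t)=O(n^6\Lambda^2t)$.

**Proof of (b).** Let $X=(\mu_i,\mu_j,\kappa_l^3,\gamma)\in(0,1]^4$. By (A.1) and lemma 5.1(b),
$$\Pr[A,\ X_1\le t_1,\dots,X_4\le t_4]=O(M^6\,t_1t_2t_3t_4).$$
The region $X_1X_2X_3X_4\le32k^3t$ is covered by $O(\ln^3(1/t))$ dyadic boxes $\prod_{a=1}^4(0,2^{-b_a}]$, each of volume $O(k^3t)$. Use (A.2), and sum over these boxes, over $i,j,l$, and over the index of the largest coordinate of $\lambda$. This gives
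$$\Pr[\Theta\le t]=O\left(k^7M^6\,t\ln^3(1/t)\right)\le\Lambda^{O(1)}\,t\ln^3(1/t).\qquad∎$$
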